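\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{Side-by-side first-price auctions:\\ how many imperfect bidders are too many?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer gives its value to $n$ \textit{imperfect} bidders that meet in the same first-price auction. Each submits its best response multiplied by an independent noise of mean one. We ask for which $n$ the buyer loses money. Suppose that the noises, which may differ across bidders, have log-concave distribution and survival functions. We prove that four or more bidders make the buyer's expected surplus negative in every equilibrium, against any log-concave outside competition. Two bidders keep it positive if the noise is small or there is no outside competition. The underlying bounds are sharp. Three bidders can go either way, and they lose money under small lognormal noise. If the buyer can instead tune the value it declares, then with identical lognormal or gamma noises and atomless outside competition, every additional bidder helps.
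\end{abstract}

\section{Context}

A buyer that has hired one bidding agent can hire a second, then a third, and give all of them the same value for the same inventory. The agents then bid side by side. This duplication was studied for second-price auctions in~\cite{heymann2020}. For first-price auctions, Heymann~\cite{heymann2025} introduced a model of two \textit{imperfect} bidders, whose best responses are perturbed by noise, and studied the convergence of best-response iterations and the uniqueness of their limit. He remarked that the noise may expose the buyer to the winner's curse, but did not evaluate the buyer's surplus. We ask how many bidders the buyer can hire before it loses money.

The noise works in two directions. It softens the competition between the bidders, which lets each of them aim below the value. But the buyer pays the highest bid, which tends to be one that overshot its target. The planned margin and the overshoot both shrink with the noise, so making the bidders accurate does not settle which of the two is larger.

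We show that the answer depends little on the shapes and relative sizes of the noises, provided that they are unbiased and bi-log-concave, a class that contains all log-concave densities. With four or more bidders the buyer loses money, however accurate they are. With two it makes money, if the noise is small or there is no outside competition. The second statement holds only narrowly: in the worst case, the overshoot consumes about $93.7\%$ of the larger planned margin. We also show that, for identical lognormal or gamma noises, a buyer who chooses which value to declare has the opposite preference and gains from each new bidder.

That the winner's curse worsens with the number of bidders has been known since Capen, Clapp and Campbell~\cite{capen}, and was observed in the laboratory by Kagel and Levin~\cite{kagel}. The selection of upward errors by auctions is also the subject of~\cite{malmendier} and, for Gaussian evaluators who do not shade their bids, of~\cite[Section~3.2]{arbuzov}. The closest theoretical result that we know is due to Eyster and Rabin~\cite{eyster}, whose cursed bidders lose money in symmetric common-value auctions once they are numerous enough. In our setting the value is known, the bidders are asymmetric, and the bounds hold uniformly over a nonparametric class of errors.

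Following~\cite{heymann2025}, we keep the outside competition fixed, and each bidder takes into account the noise of the others but not its own. Our bounds hold at every equilibrium, so they require neither uniqueness nor the convergence of a learning procedure.

The proofs compare each bid with two extremal distributions in the increasing convex order~\cite{shaked}. Both comparisons start from the tangent inequalities for bi-log-concave distributions of D\"umbgen, Kolesnyk and Wilke~\cite{dumbgen}. One of the two extremals is an asymmetric Laplace law. Such laws were used in~\cite{gaxiola} to dominate log-concave densities of given mean and maximum; we need a version that is driven by a bidder's first-order condition. The result on the declared value uses the quantile coupling behind Lehmann's comparison of location experiments~\cite{lehmann}.

\section{Model}

A \textit{market} consists of the buyer's value $v>0$ and the CDF $Q$ of the highest outside bid. We assume that $Q$ is positive, log-concave and continuously differentiable on $(0,\infty)$, so that $q=Q'/Q$ is nonnegative and nonincreasing. The case $Q\equiv1$, with no outside competition, is allowed.

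There are $n\ge2$ bidders. Bidder $i$ chooses a \textit{target} $b_i\in(0,v]$ and submits $\hat b_i=b_i\varepsilon_i$. The noises $\varepsilon_i$ are positive, have mean one, and are independent of each other and of the outside bid. Their CDFs $N_i$ are continuous and log-concave. We write $F_i=N_i(\cdot/b_i)$ for the CDF of $\hat b_i$. The targets form an \textit{equilibrium} when, for every $i$,
\[
b_i\in\arg\max_{x\in[0,v]}\pi_i(x),\qquad \pi_i(x)=(v-x)\,Q(x)\prod_{j\ne i}F_j(x).
\]
For $n=2$ this is the equilibrium notion of~\cite{heymann2025}. An equilibrium always exists (Lemma~\ref{lem:exist}).

Since $F_j(v)\ge N_j(1)>0$, the payoff $\pi_i$ is positive just below $v$. At an equilibrium we therefore have $b_i<v$ and $F_j(b_i)>0$. Let $r_j^-$ and $r_j^+$ be the left and right derivatives of $\log F_j$, which are nonincreasing. As $\log\pi_i$ is concave, targets with $b_i<v$ and $F_j(b_i)>0$ form an equilibrium if and only if
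\begin{equation}\label{eq:foc}
\sum_{j\ne i}r_j^+(b_i)\ \le\ \frac1{v-b_i}-q(b_i)\ \le\ \sum_{j\ne i}r_j^-(b_i)\qquad\text{for all }i.
\end{equation}

A distribution with CDF $F$ is \textit{bi-log-concave} when $F$ and $1-F$ are both log-concave. Such an $F$ is differentiable wherever $0<F<1$~\cite[Theorem~1]{dumbgen}, and every distribution with a log-concave density is of this kind~\cite{bagnoli}. We also consider the \textit{lognormal} noise of parameter $\sigma$, namely $\exp(\sigma Z-\sigma^2/2)$ with $Z$ standard normal. It is the leading example of~\cite{heymann2025}, but it is not bi-log-concave. We denote the standard normal density and CDF by $\varphi$ and $\Phi$, and standard deviations by $\sd$.

The buyer pays $M=\max_i\hat b_i$ when it wins. We set
\[
U=\E[(v-M)Q(M)],\qquad m=v-\min_i b_i,\qquad \rho=\frac{U}{m\,\E[Q(M)]}.
\]
Thus $U$ is the buyer's expected surplus and $m$ is the largest margin that a bidder plans to make. The ratio $\rho$, which has the sign of $U$, compares the realized margin per auction won with $m$.

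Finally, we write $X\preceq Y$ when $\E(X-t)_+\le\E(Y-t)_+$ for all real $t$. If the means are equal, this implies $\Var X\le\Var Y$. For two families of independent variables with $X_j\preceq Y_j$, we have
\begin{equation}\label{eq:max}
\E\max_jX_j\le\E\max_jY_j.
\end{equation}
To see this, replace the variables one at a time and use $\max(x,t)=t+(x-t)_+$.

\section{The buyer's surplus}

We begin by showing that \textbf{four bidders are too many}.

\begin{theorem}\label{th:four}
Suppose that each noise is bi-log-concave, or has $N_i(1)\le1/2$, or is lognormal with parameter at most $1$. Then, in every market and at every equilibrium,
\[
\rho\ \le\ c_n:=2-2^{1-n}-(n-1)\log2 .
\]
In particular, $U<0$ whenever $n\ge4$. In every market and for every $n\ge2$, the supremum of $\rho$ over bi-log-concave noises and their equilibria equals $c_n$.
\end{theorem}

The sequence $c_n$ decreases, with $c_2\approx0.807$, $c_3\approx0.364$, $c_4\approx-0.204$ and $c_5\approx-0.835$. The idea is to look at the bidder with the lowest target. It plans a margin $m$ only if the bids of all the others are spread out on the scale of $m$, and this forces their maximum to overshoot.

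\begin{proof}
Label the bidders so that $b_n=v-m$ is the lowest target. Put $r_j=r_j^+(b_j)$ and $R=\sum_{j<n}r_j$. By~\eqref{eq:foc},
\begin{equation}\label{eq:R}
R\le\sum_{j<n}r_j^+(b_n)\le\frac1m .
\end{equation}
We have $M-b_n\ge\max_j(\hat b_j-b_j)$. Jensen's inequality in the variable $\hat b_n$ then gives
\[
\E M-b_n\ge\E\max_{j<n}(\hat b_j-b_j)_+ .
\]
Since $v-x$ decreases and $Q(x)$ does not, Chebyshev's association inequality gives $U\le(v-\E M)\,\E[Q(M)]$. Altogether,
\begin{equation}\label{eq:upper}
\rho\ \le\ \frac{v-\E M}{m}\ \le\ 1-R\;\E\max_{j<n}(\hat b_j-b_j)_+ .
\end{equation}

Let $T_1,\dots,T_{n-1}$ be independent nonnegative variables with CDF $\min(1,e^t/2)$ for $t\ge0$. By Lemma~\ref{lem:floor}, $T_j/r_j\preceq(\hat b_j-b_j)_+$. Moreover $\Pr(\max_jT_j/r_j\le t)\le2^{1-n}e^{Rt}$. Hence, by~\eqref{eq:max},
\[
\E\max_{j<n}(\hat b_j-b_j)_+\ \ge\ \int_0^\infty\bigl(1-2^{1-n}e^{Rt}\bigr)_+\,dt=\frac{(n-1)\log2-1+2^{1-n}}{R}=\frac{1-c_n}{R}.
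\]
With~\eqref{eq:upper}, this proves $\rho\le c_n$.

For sharpness, we make one bidder almost perfect. Let $S_1,\dots,S_{n-1}$ be independent with density $e^{|t|}/2$ on $[-\log2,\log2]$. The logarithmic derivative of their CDF equals $e^{-t}/(2-e^{-t})$ on $(-\log2,0]$ and $1$ on $[0,\log2)$. It is nonincreasing, so by symmetry $S_j$ is bi-log-concave. Note that $(S_j)_+$ has the law of $T_j$.

Fix $\theta\in(0,\log 2)$ so small that $k=(n-1)e^\theta/(2-e^\theta)$ satisfies $3\theta k<1$. For small $m>0$, put
\[
b_n=v-m,\qquad \frac1a=\frac1m-q(b_n),\qquad s=ka,\qquad b=b_n+\theta s,
\]
so that $a/m\to1$ as $m\to0$. Let $\hat b_j=b+sS_j$ for $j<n$, and let $\hat b_n=b_n+\theta sV$, with $V$ independent and uniform on $[-1,1]$. These bids are positive for small $m$, and dividing them by their means defines bi-log-concave noises.

For bidder $n$, the three terms of~\eqref{eq:foc} equal $k/s=1/a$. For any other bidder, as soon as $3\theta s\le m$, we have
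\[
\frac{n-2}{s}\ \le\ \frac1a\ \le\ \frac1{m-\theta s}-q(b)\ \le\ \frac1{2\theta s}=r_n^-(b),
\]
which gives~\eqref{eq:foc} because $r_n^+(b)=0$. We thus have an equilibrium. As $m\to0$, $M$ tends to $v$ uniformly, so
\[
\rho\to1-k\,\E\max(\theta+S_1,\dots,\theta+S_{n-1},\theta V).
\]
As $\theta\to0$, this limit tends to $1-(n-1)\E\max_jT_j=c_n$.
\end{proof}

In the other direction, \textbf{two sufficiently accurate bidders leave the buyer a profit}, however different they are from each other. Put
\[
\kappa=1-\frac{27}{20}\,e^{-1/3}+\frac1{12e}\approx0.0633 .
\]

\begin{theorem}\label{th:two}
Let $n=2$, let both noises be bi-log-concave, and let $\tau=\max_i\sd(\varepsilon_i)$.
\begin{enumerate}
\item[(i)] If $Q\equiv1$, then $\rho\ge\kappa$ at every equilibrium, for every $\tau$.
\item[(ii)] For every market there are $\tau_0,C>0$, depending only on $(v,Q)$, such that $\rho\ge\kappa-C\tau>0$ at every equilibrium whenever $\tau\le\tau_0$.
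\item[(iii)] In every market there is a sequence of such noises and equilibria along which $\tau\to0$ and $\rho\to\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $b_1\le b_2$ and put $d=b_2-b_1<m$. Define $a$ by $1/a=1/m-q(b_1)$. By~\eqref{eq:foc} we have $1/a\ge r_2^+(b_1)\ge r_2^+(b_2)$, so Lemma~\ref{lem:floor} yields
\begin{equation}\label{eq:a}
m\le a\le3v\tau,\qquad \frac am=1+a\,q(b_1).
\end{equation}
The right-hand inequalities of~\eqref{eq:foc} give
\begin{equation}\label{eq:slopes}
r_2^-(b_1)\ge\frac1a,\qquad r_1^-(b_2)\ \ge\ \frac1{m-d}-\frac1m+\frac1a\ \ge\ \frac1{a-d}.
\end{equation}
Here we used $q(b_2)\le q(b_1)$, and then the fact that $t\mapsto1/(t-d)-1/t$ is nonincreasing for $t>d$.

Let $E_1,\dots,E_4$ be independent standard exponential variables. We apply Lemma~\ref{lem:ceiling} to $\hat b_2$ at the point $b_1$, and to $\hat b_1$ at the point $b_2$. It gives $d\le a/2$ and
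\begin{equation}\label{eq:laplace}
\hat b_2\preceq b_1+(a+d)E_1-aE_2,\qquad \hat b_1\preceq b_2+(a-2d)E_3-(a-d)E_4,
\end{equation}
with equal means in both comparisons. By~\eqref{eq:max}, $\E M\le b_1+a\,\psi(d/a)$, where
\[
\psi(\delta)=\E\max\bigl\{(1+\delta)E_1-E_2,\ \ \delta+(1-2\delta)E_3-(1-\delta)E_4\bigr\}.
\]
Both arguments of the maximum are affine in $\delta$. Hence $\psi$ is convex, and its largest value on $[0,1/2]$ is reached at an endpoint.

At $\delta=0$ we get the expected maximum of two standard Laplace variables, which is $3/4$. At $\delta=1/2$ the second argument is $(1-E_4)/2$, which has mean zero. Therefore $\psi(1/2)=\E(Y-E_2-\tfrac12)_+$ with $Y=\tfrac32E_1+\tfrac12E_4$. For $t\ge0$,
\[
\Pr(Y>t)=\tfrac32e^{-2t/3}-\tfrac12e^{-2t},\qquad\text{so}\qquad \Pr(Y-E_2>t)=\tfrac9{10}e^{-2t/3}-\tfrac16e^{-2t}.
\]
Integrating over $t\ge1/2$ gives $\psi(1/2)=1-\kappa>3/4$. We conclude that
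\begin{equation}\label{eq:lower}
\frac{v-\E M}{m}\ \ge\ 1-(1-\kappa)\frac am .
\end{equation}
If $Q\equiv1$, then $a=m$ and the left-hand side is $\rho$. This proves (i).

For (ii), take $\tau\le1/6$. By~\eqref{eq:a}, $b_1\ge v/2$ and $a/m\le1+3v\tau\,q(v/2)$. By~\eqref{eq:laplace}, $\Var\hat b_2\le\frac{13}4a^2$ and $\Var\hat b_1\le2a^2$. For $\tau$ small enough, it follows that
\[
\E(M-v)^2\le\E(\hat b_1-v)^2+\E(\hat b_2-v)^2\le8a^2\le9m^2 .
\]
Lemma~\ref{lem:small} then gives $\rho=(v-\E M)/m+O(\tau)$, with a constant that depends only on the market. Now (ii) follows from~\eqref{eq:lower}.

For (iii), we truncate the extremal laws. Fix $\beta\in(1,3/2)$. For small $m>0$, put $b_1=v-m$, $1/a=1/m-q(b_1)$ and $\Theta=m^{-1/2}$. Let $A$ have a density proportional to the function equal to $e^t$ on $[-\Theta,0]$ and to $e^{-t/\beta}$ on $(0,\infty)$. Let $B$ be an independent standard exponential variable conditioned on $B\le\Theta$. Define
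\[
\hat b_2=b_1+\frac{aA}{1-e^{-\Theta}},\qquad b_2=\E\hat b_2,\qquad d=b_2-b_1,\qquad \hat b_1=b_2-\frac{dB}{\E B}.
\]
As $m\to0$, we have $a/m\to1$ and $d/m\to\beta-1\in(0,1/2)$. For small $m$, both bids are positive and have log-concave densities, their means are $b_1$ and $b_2$, and $\tau=O(m)$.

Condition~\eqref{eq:foc} holds for bidder $1$ because $r_2^\pm(b_1)=1/a$. For bidder $2$, the left term is $0$, the middle term is equivalent to $1/(m-d)$, and the right term is equivalent to $1/d$. So it also holds for small $m$. By the estimate obtained in (ii),
\[
\rho\to1-\E\max\{\beta E_1-E_2,\ (\beta-1)(1-E_4)\}\qquad\text{as }m\to0 .
\]
As $\beta\to3/2$, this limit tends to $1-\psi(1/2)=\kappa$.
\end{proof}

With three bi-log-concave bidders, both signs occur in every market. A profit is possible because $c_3>0$. For a loss, fix $\varepsilon_1$ and let $\sd(\varepsilon_2)$ and $\sd(\varepsilon_3)$ tend to zero. The lowest bidder faces bidder $2$ or bidder $3$, so $m\to0$ by~\eqref{eq:R} and Lemma~\ref{lem:floor}. Jensen's inequality gives $\E M\ge v-m+b_1\E(\varepsilon_1-1)_+$, and hence $\rho\to-\infty$ by the first inequality of~\eqref{eq:upper}.

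For small lognormal noise there is no such ambiguity: \textbf{the loss starts with the third bidder}. The reason is that $2+\sqrt2>\pi$.

\begin{theorem}\label{th:lognormal}
For every market there is $\sigma_0>0$ with the following property. If the noises are lognormal with parameters $\sigma_i\in(0,\sigma_0]$, then every equilibrium has $U>0$ when $n=2$, and $U<0$ when $n\ge3$.
\end{theorem}

\begin{proof}
All $o(1)$ terms refer to $\sigma_0\to0$ and are uniform over $n$, the parameters and the equilibria. Write $\varepsilon_j=\exp(\sigma_jZ_j-\sigma_j^2/2)$ and $s_j=b_j\sigma_j$. Let $x_j=b_je^{-3\sigma_j^2/2}$ be the mode of $\hat b_j$, and write $r_j(\cdot)$ for $r_j^-=r_j^+$. The explicit lognormal formulas give
\[
\E|\hat b_j-b_j-s_jZ_j|=o(1)\,s_j,\qquad \Var\hat b_j=(1+o(1))\,s_j^2,
\]
and show that $s_jr_j(b_j)$ and $s_jr_j(x_j)$ both equal $\sqrt{2/\pi}+o(1)$.

Let $n\ge3$, and let bidder $n$ have the lowest target. The range of three numbers is half the sum of their pairwise distances. By the symmetry of the normal law, this gives
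\[
\E\max(0,s_1Z_1,s_2Z_2)=\frac14\sqrt{\frac2\pi}\Bigl(s_1+s_2+\sqrt{s_1^2+s_2^2}\Bigr)\ge\frac{2+\sqrt2}{8}\sqrt{\frac2\pi}\,(s_1+s_2).
\]
We keep only $j=1,2$ in~\eqref{eq:upper} and use $(s_1+s_2)(1/s_1+1/s_2)\ge4$. This yields
\[
\rho\le1-\frac{2+\sqrt2}{\pi}+o(1),
\]
which is negative for small $\sigma_0$.

Now let $n=2$, and keep the notation of the previous proof. The derivation of~\eqref{eq:a} and~\eqref{eq:slopes} remains valid for $\sigma_0\le1$, and the first assertion of Lemma~\ref{lem:ceiling} still gives $d\le a/2$. We have $1/r_1(b_1)\le1/r_1(b_2)\le a-d$. The function $1/r_2$ is nondecreasing, and its derivative $1-F_2F_2''/(F_2')^2$ is at most $1$ to the left of the mode. Hence
\[
1/r_2(x_2)\le1/r_2(b_1)+(x_2-b_1)_+\le a+d .
\]
Since $2/\pi<2/3$, for small $\sigma_0$ we obtain
\[
\Var\hat b_1+\Var\hat b_2\le\tfrac23\bigl((a-d)^2+(a+d)^2\bigr)\le\tfrac53a^2 .
\]
By the Cauchy--Schwarz inequality,
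\[
\E M-b_1=\tfrac12\bigl(d+\E|\hat b_2-\hat b_1|\bigr)\le\tfrac12\Bigl(d+\sqrt{d^2+\tfrac53a^2}\Bigr)\le0.95\,a .
\]
By~\eqref{eq:a}, $m=o(1)$ and $a/m=1+o(1)$. Also $\E(M-v)^2\le2m^2+\frac53a^2$. Lemma~\ref{lem:small} therefore gives $\rho\ge0.05-o(1)$.
\end{proof}

So far the buyer has passed on its true value. Suppose now that it knows the market and the noise, and declares a value $w>0$ of its choice. The bidders use $w$ in place of $v$, while $U$ is still computed with $v$. We also allow $n=1$, in which case the target maximizes $(w-x)Q(x)$. Then, for two standard families of noise, \textbf{every additional bidder helps}.

\begin{theorem}\label{th:declare}
Suppose that $Q(0)=0$ and that all noises follow the same lognormal or gamma law of mean one. For every $n\ge1$ and $w>0$ the equilibrium is unique; denote its surplus by $U_n(w)$. For every $n$ and $w$ there is $w'$ with $U_{n+1}(w')>U_n(w)$. Moreover,
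\[
\lim_{n\to\infty}\ \sup_{w>0}U_n(w)=\max_{x\ge0}\,(v-x)Q(x),
\]
which is the surplus obtained with a single perfect bidder.
\end{theorem}

\begin{proof}
Let $N$ be the common CDF and $\eta(x)=xN'(x)/N(x)$. For the lognormal law of parameter $\sigma$ and the gamma law of shape $k$, the function $1/\eta(e^t)$ equals, respectively,
\[
\sigma\int_0^\infty e^{(t/\sigma+\sigma/2)y-y^2/2}\,dy\qquad\text{and}\qquad\int_0^1y^{k-1}e^{k(1-y)e^t}\,dy .
\]
Both integrands are increasing and log-convex in $t$. So $\eta(e^t)$ is decreasing and log-concave in $t$.

We first find the equilibrium. For $n=1$ the target is unique by strict log-concavity, and positive because $Q(0)=0$. For $n\ge2$, condition~\eqref{eq:foc} reads
\begin{equation}\label{eq:sym}
b_i\Bigl(\frac1{w-b_i}-q(b_i)\Bigr)=\sum_{j\ne i}\eta(b_i/b_j).
\end{equation}
The left-hand side is strictly increasing in $b_i$ where it is positive. The right-hand side is positive; it is at least $(n-1)\eta(1)$ for the lowest target, and at most $(n-1)\eta(1)$ for the highest. So all targets equal a single number $b$, which is determined by $w$. Conversely, any $b>0$ is obtained by declaring $w=b+b/\bigl(bq(b)+(n-1)\eta(1)\bigr)$.

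Next we couple the highest bids for different $n$. The function $-\log N(e^t)=\int_t^\infty\eta(e^y)\,dy$ is log-concave, as a tail integral of a log-concave function~\cite{bagnoli}. Hence $G(t)=-\log(-\log N(e^t))$ is a convex increasing bijection of $\mathbb R$. We have $G(t)/t\to\infty$ as $t\to\infty$, because $1-N$ decays faster than any power. Being analytic and not affine, $G$ is strictly convex. Its inverse $h$ is therefore increasing and strictly concave, with $h'(y)\to0$ as $y\to\infty$. If $\Gamma$ has the Gumbel CDF $\exp(-e^{-t})$, then $\log\max_{i\le n}\varepsilon_i$ has the law of $h(\Gamma+\log n)$.

The function $u(x)=(v-x)Q(x)$ increases strictly up to its maximizer $b^\circ\in(0,v)$, and decreases strictly afterwards. Parametrize the common target of $n$ bidders by $\gamma\in\mathbb R$, through $b=b^\circ e^{-h(\gamma+\log n)}$. The surplus is then
\[
\E\,u\bigl(b^\circ e^{\Delta_n}\bigr),\qquad \Delta_n=h(\Gamma+\log n)-h(\gamma+\log n),
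\]
and it is finite since $|u(x)|\le v+x$. Keep $\gamma$ fixed and let $n$ grow. Almost surely, $\Delta_n$ keeps its sign while $|\Delta_n|$ decreases strictly to $0$. So $u(b^\circ e^{\Delta_n})$ increases strictly to $u(b^\circ)$. Taking expectations and using monotone convergence proves both claims.
\end{proof}

Theorems~\ref{th:four} and~\ref{th:declare} both apply to identical lognormal bidders with $\sigma\le1$. A large team of such bidders loses money when it is given the true value, and does almost as well as a perfect bidder when it is given a suitable one. On a logarithmic scale, the maximum of many noisy bids is more biased than a single bid but less dispersed, and the declared value can remove the bias.

\section{Technical lemmata}

\begin{lemma}\label{lem:exist}
For every market, every $n\ge2$ and all noises as in Section~2, an equilibrium exists.
\end{lemma}

\begin{proof}
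Fix a small $\delta>0$ and let the targets range over $[\delta,v]^n$. The payoff $\pi_i$ is jointly continuous in $x$ and the targets, and strictly log-concave in $x$ on the nonempty interval where it is positive. Its maximizer is thus unique, and continuous in the targets by Berge's theorem. By Brouwer's theorem, it suffices to show that this maximizer $x$ is at least $\delta$.

Let $\ell_j$ be the right derivative of $\log N_j$, with $\ell_j=\infty$ where $N_j=0$. We have $\ell_j(1)>0$ because $N_j(1)<1$, and $\ell_j(t)\to\infty$ as $t\to0$ because $N_j(0)=0$. Suppose that $x<\delta$ and take $j\ne i$. Using the first-order condition, and distinguishing $b_j\le\sqrt\delta$ from $b_j>\sqrt\delta$, we get
\[
\frac1{v-\delta}\ \ge\ r_j^+(x)=\frac{\ell_j(x/b_j)}{b_j}\ \ge\ \min\Bigl\{\frac{\ell_j(1)}{\sqrt\delta},\frac{\ell_j(\sqrt\delta)}{v}\Bigr\}.
\]
This is impossible for small $\delta$.
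\end{proof}

\begin{lemma}\label{lem:floor}
Let $\varepsilon$ be a noise of one of the three kinds in Theorem~\ref{th:four}, let $b>0$, and let $r$ be the right derivative of $\log N(\cdot/b)$ at $b$, where $N$ is the CDF of $\varepsilon$. Let $T\ge0$ have CDF $H(t)=\min(1,e^t/2)$ for $t\ge0$. Then
\[
T/r\preceq(b\varepsilon-b)_+\qquad\text{and}\qquad 1/r\le3b\,\sd(\varepsilon).
\]
\end{lemma}

\begin{proof}
We have $r>0$ because $N(1)<1$. Put $X=r(b\varepsilon-b)$. It has mean $0$, and its CDF $F$ is log-concave with $(\log F)'_+(0)=1$. In particular, $F(t)e^{-t}$ is nonincreasing for $t\ge0$. We claim that
\begin{equation}\label{eq:star}
\E X_+\ \ge\ \E T=\log2-\tfrac12=0.1931\ldots
\end{equation}

If $F(0)\le1/2$, then $F\le H$ on $[0,\infty)$, and~\eqref{eq:star} follows.

Suppose that $F$ is bi-log-concave and that $p=1-F(0)<1/2$. Jensen's inequality gives the classical bound $\log p\ge\E\log(1-F(X))=-1$. Since $F'(0)=1-p$, the tangent to $\log(1-F)$ at $0$ yields $1-F(-t)\le pe^{t(1-p)/p}$. As $X$ is centered,
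\[
\E X_+=\int_0^\infty F(-t)\,dt\ \ge\ \int_0^\infty\bigl(1-pe^{t(1-p)/p}\bigr)_+\,dt=\frac{-p\log p}{1-p}-p .
\]
It remains to check that $g(p)=-p\log p-(1-p)(p+\log2-\frac12)$ is nonnegative on $[1/e,1/2]$. This holds because $g''(p)=2-1/p\le0$ there, $g(1/2)=0$ and $g(1/e)=0.013\ldots>0$.

If the noise is lognormal, then
\[
\E X_+=\frac{2\Phi(\sigma/2)-1}{\sigma}\cdot\frac{\varphi(\sigma/2)}{\Phi(\sigma/2)} .
\]
Both factors decrease in $\sigma$, and their product at $\sigma=1$ is $0.1949\ldots$ This proves~\eqref{eq:star} in all cases.

For $t\ge0$, put $D(t)=\E(X-t)_+-\E(T-t)_+$, so that $D'=F-H$. Since $F\le1$, we have $F(t)>H(t)$ exactly when $F(t)e^{-t}>1/2$. This happens on an initial interval, possibly empty. So $D$ is first nondecreasing and then nonincreasing. As $D(0)\ge0$ and $D(\infty)=0$, it is nonnegative. For $t<0$ we have $\E(X_+-t)_+-\E(T-t)_+=D(0)\ge0$. Hence $T\preceq X_+$.

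Finally, $\E X_+=\frac12\E|X|\le\frac12rb\,\sd(\varepsilon)$, and~\eqref{eq:star} gives the second assertion.
\end{proof}

\begin{lemma}\label{lem:ceiling}
Let $X$ be integrable with a continuous log-concave CDF $F$. Suppose that $F(x)>0$ and $(\log F)'_-(x)\ge1/\alpha$ for some $x$ and some $\alpha>0$. Then $\beta:=\alpha+\E X-x$ is nonnegative. If moreover $F$ is bi-log-concave, then
\[
X\preceq x+\beta E-\alpha E',
\]
where $E,E'$ are independent standard exponential variables. The two sides have the same mean.
\end{lemma}

\begin{proof}
We may take $x=0$. Put $p=F(0)$, $L(t)=\E(t-X)_+$ and $K(t)=\E(X-t)_+$. For $y\le t\le0$, log-concavity gives $F(y)\le F(t)e^{(y-t)/\alpha}$. Integrating in $y$, we get $L(t)\le\alpha F(t)=\alpha L'(t)$. Hence
\begin{equation}\label{eq:left}
L(0)\le\alpha p,\qquad L(t)\le L(0)e^{t/\alpha}\quad(t\le0).
\end{equation}
In particular $\E X\ge-L(0)\ge-\alpha$, that is, $\beta\ge0$.

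Now let $F$ be bi-log-concave. Put $p^*=\alpha/(\alpha+\beta)$, and define $L^*,K^*$ as above for the variable $\beta E-\alpha E'$. Then
\[
L^*(t)=\alpha p^*e^{t/\alpha}\quad(t\le0),\qquad K^*(t)=\beta(1-p^*)e^{-t/\beta}\quad(t\ge0),
\]
where the second expression is read as $0$ if $\beta=0$. The means are equal, so $K-K^*=L-L^*$ everywhere. It is enough to prove $K\le K^*$ on $[0,\infty)$. Indeed, this gives $L(0)\le L^*(0)$, and then~\eqref{eq:left} gives $L\le L^*$ on $(-\infty,0]$.

If $p=1$, then $K$ vanishes on $[0,\infty)$. So let $p<1$, and put $\mu=K(0)/(1-p)$. Since $1-F$ is log-concave, the ratio
\[
\frac{K(t)}{1-F(t)}=\int_0^\infty\frac{1-F(t+y)}{1-F(t)}\,dy
\]
is nonincreasing where $F<1$. Thus $K\le-\mu K'$ on $[0,\infty)$, and
\[
K(t)\le K(0)e^{-t/\mu}\quad(t\ge0).
\]
Moreover $F'(0)\ge p/\alpha$, so the tangent to $\log(1-F)$ at $0$ gives $\mu\le\alpha(1-p)/p$. It remains to check that $K(0)\le\beta(1-p^*)$ and $\mu\le\beta$.

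If $p\ge p^*$, then $\mu\le\alpha(1-p^*)/p^*=\beta$, and so $K(0)=\mu(1-p)\le\beta(1-p^*)$. If $p<p^*$, then $L(0)\le L^*(0)$ by~\eqref{eq:left}. Hence $K(0)\le K^*(0)=\beta(1-p^*)$, and so $\mu\le\beta(1-p^*)/(1-p)\le\beta$.
\end{proof}

\begin{lemma}\label{lem:small}
For every market there are $m_0,C_0>0$ such that, if $m\le m_0$ and $\E(M-v)^2\le9m^2$, then $|\rho-(v-\E M)/m|\le C_0m$.
\end{lemma}

\begin{proof}
Since $Q$ is bounded and differentiable at $v$, there is $\Lambda$ with $|Q(x)-Q(v)|\le\Lambda|x-v|$ for all $x\ge0$. By the Cauchy--Schwarz inequality, for small $m$,
\[
\Bigl|\rho-\frac{v-\E M}m\Bigr|=\frac{|\Cov(M,Q(M))|}{m\,\E[Q(M)]}\le\frac{9\Lambda m}{Q(v)-3\Lambda m}.\qedhere
\]
\end{proof}

We close with two examples. The first shows that log-concavity of the $N_i$ alone does not suffice in Theorem~\ref{th:four}. The second shows that the bound on the noise cannot be removed from Theorem~\ref{th:two}(ii).

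\begin{lemma}[Limits of the results]
\leavevmode
\begin{enumerate}
\item[(a)] Let $Q\equiv1$ and $n\ge2$. If all noises are lognormal with the same large enough parameter, there is an equilibrium with $U>0$.
\item[(b)] Let $Q(x)=1-e^{-\lambda x}$ and $n=2$. If both noises are standard exponential and $\lambda$ is small enough, there is an equilibrium with $U<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:foc}, a common target $b$ is an equilibrium when
\[
\frac b{v-b}=b\,q(b)+(n-1)\frac{N'(1)}{N(1)} .
\]
In both cases this equation has a solution in $(0,v)$, by the intermediate value theorem.

In (a), $q=0$ and $N'(1)/N(1)=\varphi(\sigma/2)/(\sigma\Phi(\sigma/2))$ tends to $0$ as $\sigma\to\infty$. Hence $b\to0$, and $U\ge v-nb$ is eventually positive.

In (b), $N'(1)/N(1)=1/(e-1)$, and $xq(x)\to1$ uniformly on $(0,v]$ as $\lambda\to0$. Hence $b\to\bar b=ve/(2e-1)>v/2$. The maximum of two standard exponential variables has mean $3/2$ and second moment $7/2$. By dominated convergence, $U/\lambda\to\bar b\,(\frac32v-\frac72\bar b)<0$.
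\end{proof}

\end{document}
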